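\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\intr}{int}

\begin{document}

\title[Optimal Transport from a Log-Concave Measure to a Convex Body]{Global H\"older Continuity of Optimal Transport Maps from a Log-Concave Measure to a Convex Body}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study quadratic optimal transport between a probability measure $\mu$ on a convex body, with density between two positive constants, and a probability measure $\nu$ on $\R^n$ whose density is within a constant factor of a log-concave function. We prove that the optimal map from $\nu$ to $\mu$ is H\"older continuous on all of $\R^n$, with an exponent that depends only on the dimension and the two density ratios. This extends Caffarelli's boundary regularity theorem to measures that need not be doubling or have bounded support. The result also holds for densities comparable to $G^{-n-p}$, with $G$ convex and $p>n$, and the exponent then depends on $p$ as well. It follows that the maps onto $\mu$ in the cutoff approximation studied by Turnquist~\cite{turnquist} converge uniformly on $\R^n$, exponentially fast in the log-concave case. We show by examples that smoothness and finiteness of all moments cannot replace the convexity assumption, and that for $n\geq3$ the exponent cannot be taken arbitrarily close to $1$, even when $\nu$ is log-concave and $\mu$ is uniform.
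\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{sec:introduction}
This manuscript concerns optimal transport between a convex body and a measure that may fill all of Euclidean space. Under a convexity assumption on that measure, we obtain a regularity estimate that holds uniformly out to infinity, and we use it to prove uniform convergence of approximate optimal maps.

\subsection{The Forward and Inverse Problems}

Let $\Omega\subset\R^n$ be a convex body, meaning a compact convex set with nonempty interior. Let $\mu$ be a probability measure on $\Omega$ whose density $f_\mu$ lies between two positive constants. Let $\nu$ be a probability measure on $\R^n$ with density $f_\nu$. For the cost $\frac12|x-y|^2$, the following objects are of interest:
\begin{enumerate}
\item The Brenier potential $\phi_\mu$, a convex function on $\Omega$, and the forward map $T_\mu=\nabla\phi_\mu$, which pushes $\mu$ forward to $\nu$.
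\item The inverse Brenier potential $\phi_\nu$, which is the Legendre transform of $\phi_\mu$, and the inverse map $T_\nu=\nabla\phi_\nu$, which pushes $\nu$ forward to $\mu$.
\end{enumerate}
The inverse potential is a weak solution of the second boundary value problem
\begin{equation}\label{eq:MA}
f_\mu(\nabla\phi_\nu)\det D^2\phi_\nu=f_\nu\quad\text{in }\R^n,\qquad \nabla\phi_\nu(\R^n)\subset\Omega .
\end{equation}

\subsection{The Cutoff Approximation and Regularity at Infinity}

To solve Equation~\eqref{eq:MA} on a bounded domain, one replaces $\nu$ by its normalized restriction $\nu_R$ to the ball $B_R=B_R(0)$. We write $T_{\mu;R}$ and $T_{\nu;R}$ for the resulting maps. Turnquist~\cite{turnquist} studied this approximation, with log-concave measures as the principal example. Under moment and domain assumptions, that work gives uniform convergence rates for the potentials. For the maps it gives pointwise rates in the radially symmetric case, and otherwise almost-everywhere convergence without a rate. To pass from uniform convergence of potentials to uniform convergence of maps, one needs a modulus of continuity for $T_\nu$ on the whole space.

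Our main result, Theorem~\ref{thm:main}, provides this modulus. Suppose that $f_\nu$ is within a constant factor of a log-concave function or, more generally, of $G^{-n-p}$ with $G$ convex and $p>n$. Then
\begin{equation}\label{eq:intro}
|T_\nu(y)-T_\nu(y')|\leq C\diam(\Omega)\,|y-y'|^{\alpha}\qquad\text{for all }y,y'\in\R^n .
\end{equation}
The exponent $\alpha>0$ depends only on $n$, $p$ and the density ratios. The constant $C$ depends in addition on bounds for $\|f_\nu\|_\infty$ and the first moment of $\nu$. The densities need not be continuous, and $\partial\Omega$ need not be smooth or strictly convex. The same estimate holds for $T_{\nu;R}$, uniformly for large $R$. If $\nu$ is isotropic and log-concave and $\mu$ is uniform, then $\alpha$ and $C$ depend only on $n$.

We make no attempt to optimize $\alpha$, and the value given by the proof is small. Some loss is unavoidable: Theorem~\ref{thm:cone} gives, for each $n\geq3$, a log-concave $\nu$ and a uniform $\mu$ for which Inequality~\eqref{eq:intro} fails for some exponent below $1$.

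\subsection{Discussion on Existing Regularity Results}

The closest predecessor is the boundary regularity theorem of Caffarelli~\cite{caffarelli92}, which was extended by Jhaveri and Savin~\cite{jhaverisavin}. Recall that a measure is doubling if every ellipsoid centered in its support has at most a fixed multiple of the mass of the concentric ellipsoid of half the size.

\begin{theorem}[Caffarelli; Jhaveri and Savin]
The optimal map between two absolutely continuous doubling probability measures on bounded convex domains is H\"older continuous up to the boundary, with an exponent that depends on the dimension and the doubling constants.
\end{theorem}

For positive Dini continuous densities on bounded convex domains, Collins and Tong~\cite{collinstong} showed that every exponent below $1$ is attained; see also Collins, Firester and Tong~\cite{cft}. These results do not give estimates that survive the limit $R\to\infty$, since already for the Gaussian the doubling constant of $\nu_R$ tends to infinity. On unbounded domains, Cordero-Erausquin and Figalli~\cite{cef} and Figalli and Jhaveri~\cite{figallijhaveri} proved local regularity, with estimates that depend on the compact set considered.

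A second line of work begins with Caffarelli's contraction theorem~\cite{caffarelli00}. It gives global Lipschitz or H\"older bounds, often independent of the dimension; see~\cite{kolesnikov,gozlansylvestre,cfs,ammarifigalli} and, for compactly supported targets, Gw\'o\'zd\'z~\cite{gwozdz}. These bounds require control from above on the second differences of $-\log f_\nu$ or of a negative power of $f_\nu$. Convexity gives control from below. Thus they do not cover a general log-concave measure, a cutoff, or a bounded measurable perturbation of the Gaussian. To our knowledge, no global H\"older estimate was known for general log-concave $\nu$.

In the doubling theory, regularity comes from the engulfing property of sections of the potential and the associated quasi-distance; see~\cite{caffarelligutierrez,aft,forzanimaldonado}. We keep this point of view. However, when $\nu$ has full support, engulfing is false for the sections we must use (Remark~\ref{rmk:noengulf}). We replace each section by its \emph{core}, the part where the density is comparable to its maximum over the section. We prove that cores are engulfed, and that this is enough. The argument uses only convexity and conservation of mass.

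\subsection{Discussion on Convergence of Optimal Maps}

The stability estimates of Berman~\cite{berman} and of Delalande and M\'erigot~\cite{dm} control optimal maps in $L^2$. In statistics, $T_\nu$ is called the multivariate rank map. Ghosal and Sen~\cite{ghosalsen} proved that empirical rank maps converge uniformly on $\R^n$ when $\Omega$ is strictly convex and $T_\mu$ is a homeomorphism between the interiors of the supports. This leaves out the cube, which is a standard domain both there and in numerical work.

For the measures $\nu$ above and every convex body, Theorem~\ref{thm:stability} bounds the uniform error of the inverse map by a power of the distance $W_1(\nu,\nu')$. The approximation $\nu'$ is arbitrary, subject to a bound on a moment of order greater than $n$. This covers cutoffs, empirical measures, and grid approximations in which $R$ grows as the grid is refined.

\subsection{Outline of Manuscript}

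Section~\ref{sec:definitions} states our hypothesis and introduces cores. Section~\ref{sec:holder} contains the proof of the global H\"older estimate, followed by an interior estimate for the forward map. Section~\ref{sec:convergence} derives the convergence results. Section~\ref{sec:examples} gives the two examples, and Section~\ref{sec:conclusion} closes with some open questions.

\section{Definitions and Discussion}\label{sec:definitions}
We fix our assumptions in Section~\ref{sec:hypothesis}, study the restrictions of $\nu$ to convex sets in Section~\ref{sec:core}, and recall what we need about Brenier potentials in Section~\ref{sec:background}.

\subsection{The Class of Measures}\label{sec:hypothesis}

The following is assumed until the end of Section~\ref{sec:convergence}.

\begin{hypothesis}\label{hyp}
The probability measures $\mu$ and $\nu$ satisfy, for some $\Lambda\geq1$ and $p>n$:
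\begin{enumerate}
\item $\mu$ is supported on a convex body $\Omega$, and $\sup_\Omega f_\mu\leq\Lambda\inf_\Omega f_\mu$.
\item There is a lower semicontinuous convex function $G:\R^n\to(0,\infty]$ such that $G^{-n-p}\leq f_\nu\leq\Lambda G^{-n-p}$ almost everywhere.
\end{enumerate}
\end{hypothesis}

\begin{remark}\label{rmk:class}
If $e^{-V}\leq f_\nu\leq\Lambda e^{-V}$ with $V:\R^n\to(-\infty,\infty]$ convex and lower semicontinuous, then the second condition holds for every $p>n$, with $G=e^{V/(n+p)}$. It also holds for Student distributions with more than $n$ degrees of freedom. For $\Lambda=1$ these are convex measures in the sense of Borell~\cite{borell}. Conditioning $\nu$ on a closed convex set preserves the hypothesis, with the same $\Lambda$ and $p$.
\end{remark}

In Sections~\ref{sec:definitions} and~\ref{sec:holder}, the letters $c,C,c_i,C_i$ denote positive constants that depend only on $n,p,\Lambda$. Any further dependence is displayed, as in $C(L)$. We write $|A|$ for the Lebesgue measure of $A$.

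\subsection{The Core of a Convex Set}\label{sec:core}

We use two standard facts. First, if $Q$ is a convex body with centroid $\bar y$, then $-(Q-\bar y)\subset n(Q-\bar y)$, and hence
\begin{equation}\label{eq:centroid}
\bar y+\tfrac1{n+1}(Q-Q)\subset Q .
\end{equation}
In particular $|Q|\leq|Q-Q|\leq(n+1)^n|Q|$. Second, for origin-symmetric convex bodies,
\begin{equation}\label{eq:volume}
E'\subset E\quad\Longrightarrow\quad E\subset n\frac{|E|}{|E'|}\,E' .
\end{equation}
Indeed, the volume of such a body is between $1/n$ and $1$ times the product of the length of any central chord and the volume of the projection along that chord.

The sublevel sets of $G$ are closed and convex and have finite volume. High enough sublevel sets have positive volume, so all of them are compact. Hence the minimum below is attained.

\begin{definition}\label{def:core}
Let $S$ be a closed convex set with $\nu(S)>0$. We set
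\[
\gamma(S):=\min_SG,\qquad Q(S):=S\cap\{G\leq2\gamma(S)\},\qquad E(S):=Q(S)-Q(S),
\]
and call $Q(S)$ the core of $S$. Two such sets $S,S'$ are $L$-comparable if $L^{-1}\leq\gamma(S)/\gamma(S')\leq L$ and $L^{-1}E(S)\subset E(S')\subset LE(S)$.
\end{definition}

The next lemma is a form of Borell's tail estimate for convex measures.

\begin{lemma}\label{lem:core}
Write $\gamma,Q,E$ for $\gamma(S),Q(S),E(S)$. Then $Q$ is a convex body, and for every $t\geq1$:
\begin{enumerate}
\item[(a)] If $y,y'\in S\cap\{G\leq t\gamma\}$, then $y-y'\in tE$.
\item[(b)] We have $c\,\nu(S)\leq\gamma^{-n-p}|Q|\leq C\nu(S)$, and $\nu(A)\geq c\,\nu(S)|A|/|Q|$ for Borel sets $A\subset Q$.
\item[(c)] We have $\nu(S\cap\{G\geq t\gamma\})\leq Ct^{-p}\nu(S)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $y_0$ minimize $G$ on $S$. If $y\in S$ and $G(y)\leq t\gamma$, then $G(y_0+(y-y_0)/t)\leq2\gamma$ by convexity. Therefore
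\[
S\cap\{G\leq t\gamma\}\subset y_0+t(Q-y_0).
\]
This proves (a). Summing over the shells $\{2^jt\gamma\leq G<2^{j+1}t\gamma\}$, we get
\[
\nu(S\cap\{G\geq t\gamma\})\leq\Lambda\sum_{j\geq0}(2^jt\gamma)^{-n-p}(2^{j+1}t)^n|Q|\leq Ct^{-p}\gamma^{-n-p}|Q| .
\]
For $t=1$ the left side is $\nu(S)$, so $|Q|>0$. Since $f_\nu\geq(2\gamma)^{-n-p}$ almost everywhere on $Q$, parts (b) and (c) follow.
\end{proof}

\begin{lemma}\label{lem:compare}
Let $S'\subset S$ be closed convex sets with $0<\nu(S)\leq L\nu(S')$. Then $\gamma(S)\leq\gamma(S')\leq CL^{1/p}\gamma(S)$, and $S$ and $S'$ are $C(L)$-comparable.
\end{lemma}
\begin{proof}
Put $t=\gamma(S')/\gamma(S)\geq1$. Since $S'\subset S\cap\{G\geq t\gamma(S)\}$, Lemma~\ref{lem:core}(c) gives $t\leq CL^{1/p}$. Part (a) gives $E(S')\subset2tE(S)$, and part (b) gives $|E(S')|\geq cL^{-1}|E(S)|$. The remaining inclusion follows from~\eqref{eq:volume}.
\end{proof}

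We write $Q_*=Q(\R^n)$ and $E_*=E(\R^n)$, and we fix a number
\begin{equation}\label{eq:M}
M\geq\max\Big\{\|f_\nu\|_\infty,\ \int|y|\,d\nu(y)\Big\}.
\end{equation}

\begin{lemma}\label{lem:global}
The right side of Inequality~\eqref{eq:M} is finite. Moreover,
\[
Q_*\subset B_{CM},\qquad E_*\supset B_{cM^{-n}},\qquad \nu\{|y|>R\}\leq C(M/R)^p\quad\text{for }R>0 .
\]
\end{lemma}
\begin{proof}
The density is bounded because $\min G>0$. Let $y_1$ be a point of $Q_*$ farthest from the origin. By Lemma~\ref{lem:core}(a), we have $|y|\leq3t|y_1|$ on $\{G\leq t\min G\}$ for $t\geq1$. Part (c) then gives $\nu\{|y|>R\}\leq C(|y_1|/R)^p$, so the first moment is finite. The set $y_1+\frac14(Q_*-y_1)\subset Q_*$ has mass at least $c$, and its points have norm at least $|y_1|/2$. Hence $|y_1|\leq CM$. Finally, $|E_*|\geq|Q_*|\geq\nu(Q_*)/M\geq c/M$. If $r$ is the inradius of $E_*$, then $E_*$ lies in a slab of width $2r$, so $|E_*|\leq CrM^{n-1}$ and $r\geq cM^{-n}$.
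\end{proof}

\subsection{Theoretical Background}\label{sec:background}

\begin{theorem}[Brenier~\cite{brenier}, McCann~\cite{mccann}]\label{thm:brenier}
Let $\mu_0,\mu_1$ be probability measures on $\R^n$, with $\mu_0$ absolutely continuous. There is a convex function $\phi:\R^n\to(-\infty,\infty]$ such that $(\nabla\phi)_\#\mu_0=\mu_1$, and $\nabla\phi$ is unique $\mu_0$-almost everywhere. If both measures have finite second moments, $\nabla\phi$ minimizes the quadratic cost.
\end{theorem}

We call $\nabla\phi$ the optimal map in all cases. We also use Morrey's inequality: for $q>n$, a function $u\in W^{1,q}(\intr\Omega)$ extends continuously to $\Omega$, and if $\int_\Omega u\,dx=0$, then
\begin{equation}\label{eq:morrey}
\max_\Omega|u|\leq\frac{q}{q-n}\diam(\Omega)\Big(\frac1{|\Omega|}\int_\Omega|\nabla u|^q\,dx\Big)^{1/q}.
\end{equation}
The constant is obtained by averaging $u(x)-u(z)=\int_0^1\nabla u(z+\tau(x-z))\cdot(x-z)\,d\tau$ over $x\in\Omega$ and applying H\"older's inequality for each $\tau$.

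Let $\phi_\mu$ be the potential from $\mu$ to $\nu$, normalized by $\int_\Omega\phi_\mu\,dx=0$. For $q=(n+p)/2$, Lemma~\ref{lem:global} gives $\int|\nabla\phi_\mu|^qd\mu=\int|y|^qd\nu\leq CM^q$. As in Berman and Berndtsson~\cite{bb}, it follows that $\phi_\mu$ extends continuously from $\intr\Omega$ to $\Omega$, with
\begin{equation}\label{eq:osc}
\osc_\Omega\phi_\mu\leq CM\diam(\Omega).
\end{equation}
We set $\phi_\mu=+\infty$ outside $\Omega$ and define
\[
\phi_\nu(y):=\max_{x\in\Omega}\{x\cdot y-\phi_\mu(x)\},\qquad y\in\R^n .
\]
The same construction applies to any target with a finite moment of order greater than $n$.

\begin{definition}
For $a,b\in\Omega$ and $y\in\R^n$, the duality gap and the midpoint gap are
\[
D(a,y):=\phi_\mu(a)+\phi_\nu(y)-a\cdot y,\qquad \delta(a,b):=\phi_\mu(a)+\phi_\mu(b)-2\phi_\mu\big(\tfrac{a+b}2\big).
\]
\end{definition}

Both gaps are nonnegative and continuous, and $D$ is convex in each variable. We have $D(a,y)=0$ if and only if $a\in\partial\phi_\nu(y)$, or equivalently $y\in\partial\phi_\mu(a)$. Each $\partial\phi_\nu(y)$ is a nonempty subset of $\Omega$. By Legendre duality, $\inf_yD(a,y)=0$ for every $a\in\Omega$. The function $D(b,\cdot)-D(a,\cdot)$ is affine with gradient $a-b$. Finally,
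\begin{equation}\label{eq:midpoint}
D(a,y)+D(b,y)=\delta(a,b)+2D\big(\tfrac{a+b}2,y\big)\geq\delta(a,b).
\end{equation}

\section{Global H\"older Regularity}\label{sec:holder}
This section contains the main result. In Section~\ref{sec:mass} we show that nested sections of comparable height have comparable mass. In Section~\ref{sec:engulf} we deduce the engulfing property for cores, and in Section~\ref{sec:gain} we show that cores shrink more slowly than their heights. The H\"older estimates for the inverse and forward maps follow in Sections~\ref{sec:inverse} and~\ref{sec:forward}.

\subsection{The Mass of a Section}\label{sec:mass}

For $a\in\Omega$ and $h>0$, the section of $\phi_\nu$ with slope $a$ and height $h$, and its mass, are
\[
S(a,h):=\{y\in\R^n:D(a,y)\leq h\},\qquad m(a,h):=\nu(S(a,h)).
\]
Sections are closed and convex. We allow $a\in\partial\Omega$.

\begin{lemma}\label{lem:homothety}
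For $z\in\Omega$, $y\in\R^n$, $A>0$ and $0<\tau\leq\frac12$,
\[
m\big(z,D(z,y)+2\tau A\big)\geq\Lambda^{-1}\tau^n\,\mu\{x\in\Omega:D(x,y)\leq A\}.
\]
In particular, every section has positive mass.
\end{lemma}
\begin{proof}
Let $u=D(\cdot,y)$ and $K=\{u\leq A\}$. Suppose that $x=z+\tau(k-z)$, with $k\in K$, is a point of differentiability of $\phi_\mu$. Since $u$ is nonnegative and convex, and differs from $\phi_\mu$ by an affine function,
\begin{align*}
D(z,\nabla\phi_\mu(x))&=u(z)-u(x)+\nabla u(x)\cdot(x-z)\\
&\leq u(z)+\frac{\tau}{1-\tau}\nabla u(x)\cdot(k-x)\leq u(z)+2\tau A .
\end{align*}
Thus $\nabla\phi_\mu$ maps almost all of $z+\tau(K-z)$ into the stated section. The set $z+\tau(K-z)$ lies in $\Omega$, and its $\mu$-measure is at least $\Lambda^{-1}\tau^n\mu(K)$. For the last claim, given $h>0$, choose $y$ with $D(z,y)\leq h/2$, then $A>\max_\Omega u$, and then $\tau\leq h/(4A)$.
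\end{proof}

We may therefore apply Definition~\ref{def:core} to $S(a,h)$. We write $\gamma(a,h)$, $Q(a,h)$ and $E(a,h)$ for the resulting objects. The next proposition takes the place of a doubling assumption on $\nu$.

\begin{proposition}\label{prop:mass}
Let $a,z\in\Omega$, $h>0$ and $L\geq1$. If $S(z,h)\subset S(a,Lh)$, then
\[
m(a,Lh)\leq CL^{1/\kappa}\,m(z,h),\qquad\kappa:=\frac1n-\frac1p>0 .
\]
Consequently the two sections are $C(L)$-comparable.
\end{proposition}
\begin{proof}
Put $H=Lh$ and $S=S(a,H)$. Let $\gamma,Q,E$ be the objects attached to $S$, and let $\bar y$ be the centroid of $Q$.

Part A) We first bound the duality gap on a large subset of $\Omega$. Let $K$ be the set of points $k$ at which $\phi_\mu$ is differentiable and
\[
y_k:=\nabla\phi_\mu(k)\in\bar y+\tfrac1{2n+2}E .
\]
By~\eqref{eq:centroid} and Lemma~\ref{lem:core}(b), we have $\mu(K)\geq c\,\nu(S)$, and $y_k+\frac1{2n+2}E\subset Q$ for $k\in K$. The affine function $\ell_k=D(a,\cdot)-D(k,\cdot)$ is at most $H$ on $S$ and is nonnegative at $y_k$. Since $E$ is symmetric, the linear part of $\ell_k$ is at most $(2n+2)H$ in absolute value on $E$. If $y\in S$ and $G(y)\leq t\gamma$ with $t\geq2$, then $y-y_k\in tE$ by Lemma~\ref{lem:core}(a). Hence
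\begin{equation}\label{eq:gapK}
D(k,y)=D(a,y)-\ell_k(y)\leq H+(2n+2)tH\leq CtH\qquad\text{for all }k\in K .
\end{equation}

Part B) For $0<s\leq h$, let $\rho(s)=m(z,s)/\nu(S)\in(0,1]$, and let $y$ minimize $G$ on $S(z,s)\subset S$. By Lemma~\ref{lem:compare}, $G(y)\leq C\rho(s)^{-1/p}\gamma$. Inequality~\eqref{eq:gapK} then shows that $D(\cdot,y)\leq A:=C_1\rho(s)^{-1/p}H$ on $K$. By Lemma~\ref{lem:homothety},
\[
m(z,s+2\tau A)\geq c_1\tau^n\nu(S)\qquad\text{for }0<\tau\leq\tfrac12 .
\]
If $\rho(s)\leq c_2:=2^{-n-1}c_1$, we may take $\tau=(2\rho(s)/c_1)^{1/n}$, and we obtain
\begin{equation}\label{eq:double}
m\big(z,s+C_2H\rho(s)^\kappa\big)\geq2m(z,s).
\end{equation}

Part C) If $\rho(h)>c_2$, the mass estimate holds. Otherwise, set $s_0=h/2$, and set $s_{j+1}=s_j+C_2H\rho(s_j)^\kappa$ as long as $s_j\leq h$. By Inequality~\eqref{eq:double}, the positive number $m(z,s_j)$ at least doubles at each step. So there is a first index $J$ with $s_{J+1}>h$, and $\rho(s_j)\leq2^{j-J}\rho(h)$ for $j\leq J$. Therefore
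\[
\frac h2<s_{J+1}-s_0\leq\frac{C_2Lh\,\rho(h)^\kappa}{1-2^{-\kappa}} .
\]
This gives $\rho(h)\geq cL^{-1/\kappa}$. Comparability follows from Lemma~\ref{lem:compare}.
\end{proof}

\subsection{Engulfing for Cores}\label{sec:engulf}

\begin{proposition}\label{prop:engulf}
There is a constant $C_0\geq1$ with the following property. Let $a,b\in\Omega$ and $h>0$ satisfy $\delta(a,b)\leq h$. Then:
\begin{enumerate}
\item[(a)] If $L\geq1$ and $y,y'\in S(b,Lh)\cap\{G\leq L\gamma(a,h)\}$, then $y-y'\in C(L)E(a,h)$.
\item[(b)] We have $|(b-a)\cdot e|\leq C_0h$ for all $e\in E(a,h)$.
\item[(c)] We have $Q(a,h)\subset S(b,C_0h)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $z=(a+b)/2$. By Equation~\eqref{eq:midpoint}, $D(a,\cdot)+D(b,\cdot)\leq3h$ on $S(z,h)$. Thus
\[
S(a,h)\subset S(a,3h)\supset S(z,h)\subset S(b,3Lh)\supset S(b,Lh).
\]
Proposition~\ref{prop:mass} applies to each inclusion. Hence $S(a,h)$ is $C$-comparable to $S(z,h)$ and $C(L)$-comparable to $S(b,Lh)$. Part (a) now follows from Lemma~\ref{lem:core}(a) applied to $S(b,Lh)$.

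The affine function $\ell=D(b,\cdot)-D(a,\cdot)$ satisfies $|\ell|\leq3h$ on $S(z,h)$. So $|(b-a)\cdot e|\leq6h$ on $E(z,h)$, which contains $cE(a,h)$. This proves (b).

Finally, let $y\in Q(a,h)$ and $y'\in Q(z,h)$. Both points lie in $S(a,3h)\cap\{G\leq C\gamma(a,h)\}$. Part (a), applied to the pair $(a,a)$, gives $y-y'\in CE(a,h)$. Using (b), we get
\[
D(b,y)=D(a,y)+\ell(y')+(a-b)\cdot(y-y')\leq h+3h+Ch .
\]
This proves (c), after increasing $C_0$.
\end{proof}

\begin{corollary}\label{cor:triangle}
For all $a,b,b'\in\Omega$, we have $\delta(b,b')\leq2C_0\big(\delta(a,b)+\delta(a,b')\big)$.
\end{corollary}
\begin{proof}
Let $h>\delta(a,b)+\delta(a,b')$ and $y\in Q(a,h)$. By Equation~\eqref{eq:midpoint} and part (c), $\delta(b,b')\leq D(b,y)+D(b',y)\leq2C_0h$.
\end{proof}

\begin{remark}\label{rmk:noengulf}
The section $S(a,h)$ is unbounded for $a\in\partial\Omega$, while $S(b,h')$ is bounded for $b\in\intr\Omega$. So if $\nu$ has full support, part (c) becomes false when $Q(a,h)$ is replaced by $S(a,h)\cap\operatorname{spt}\nu$.
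\end{remark}

\subsection{The Size of Cores at Small Heights}\label{sec:gain}

Proposition~\ref{prop:engulf}(b) bounds $|b-a|$ in terms of the ratio between the height $h$ and the inradius of $E(a,h)$. We need this ratio to decay geometrically as $h$ decreases.

\begin{proposition}\label{prop:gain}
There is $\theta\in(0,\frac18)$, depending only on $n,p,\Lambda$, such that
\[
E(a,\theta H)\supset2\theta\,E(a,H)\qquad\text{for all }a\in\Omega\text{ and }H>0 .
\]
\end{proposition}
\begin{proof}
For $0<s\leq1$, let $\gamma_s,Q_s,E_s$ be the objects attached to $S(a,sH)$. Let $y_s$ minimize $G$ on this section, and let $\|\cdot\|_s$ be the norm with unit ball $E_s$. Note that $\gamma_s$ is nonincreasing in $s$.

Part A) We claim that
\begin{equation}\label{eq:linear}
\|y-y_s\|_s\leq Ct/s\qquad\text{for }0<s\leq t\leq1\text{ and }y\in Q_t .
\end{equation}
By convexity, the point $y'=y_s+\frac st(y-y_s)$ satisfies $D(a,y')\leq2sH$ and $G(y')\leq2\gamma_s$. Proposition~\ref{prop:engulf}(a), with $b=a$ and $L=2$, gives $\|y'-y_s\|_s\leq C$, which is the claim.

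Part B) Let $J\geq4$ be an integer, to be chosen later. None of the constants below depend on $J$. Fix $y^*\in Q_1$. We show that Inequality~\eqref{eq:linear} improves by a factor of $J$ at some scale:
\begin{equation}\label{eq:improved}
\|y^*-y_s\|_s\leq\frac{C}{Js}\qquad\text{for some }s\in[J^{-J},J^{-1}].
\end{equation}
Define
\[
\omega(s):=\min\{D(b,y^*):b\in\Omega,\ \delta(a,b)\leq sH\}.
\]
The function $\omega$ is nonincreasing, and $0\leq\omega\leq D(a,y^*)\leq H$. By telescoping, one of the numbers $s=J^{-1},J^{-2},\dots,J^{-J}$ satisfies
\[
\omega(s)-\omega(Js)\leq H/J .
\]
Fix this $s$, and let $b$ attain the minimum defining $\omega(s)$. Put
\[
t=(J-1)s<1,\qquad\hat y=(1-t)y_s+ty^*,
\]
and choose $x\in\partial\phi_\nu(\hat y)$. By Equation~\eqref{eq:midpoint} and convexity,
\[
\delta(a,x)\leq D(a,\hat y)\leq sH+tH=JsH .
\]
Hence $D(x,y^*)\geq\omega(Js)$. The affine function $\ell=D(b,\cdot)-D(x,\cdot)$ therefore satisfies $\ell(y^*)\leq H/J$. By Proposition~\ref{prop:engulf}(c), it also satisfies $\ell(y_s)\leq D(b,y_s)\leq C_0sH$. Since $D(x,\hat y)=0$, we get
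\[
D(b,\hat y)=\ell(\hat y)\leq C_0sH+tH/J\leq(C_0+1)sH .
\]
Thus both $y_s$ and $\hat y$ lie in $S(b,(C_0+1)sH)$, and $G\leq2\gamma_s$ at both points. Proposition~\ref{prop:engulf}(a), with $h=sH$ and $L=C_0+1$, gives $\|\hat y-y_s\|_s\leq C$. As $\hat y-y_s=(J-1)s(y^*-y_s)$, this proves Inequality~\eqref{eq:improved}.

Part C) The scale $s$ depends on $y^*$, so we transfer the estimate to the fixed scale $\theta=J^{-J}$. Inequality~\eqref{eq:linear}, applied to the scales $\theta\leq s$, gives $Q_s-y_\theta\subset C(s/\theta)E_\theta$. It follows that $\|\cdot\|_\theta\leq C(s/\theta)\|\cdot\|_s$ and $\|y_s-y_\theta\|_\theta\leq Cs/\theta$. Since $s\leq1/J$,
\[
\|y^*-y_\theta\|_\theta\leq C\frac s\theta\Big(\frac1{Js}+1\Big)\leq\frac{C_3}{J\theta}.
\]
This holds for every $y^*\in Q_1$, so $E_1\subset\frac{2C_3}{J\theta}E_\theta$. We conclude by choosing $J\geq4C_3$.
\end{proof}

\subsection{H\"older Continuity of the Inverse Map $T_\nu$}\label{sec:inverse}

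We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $\mu$ and $\nu$ satisfy Hypothesis~\ref{hyp}, and let $M$ be as in Inequality~\eqref{eq:M}. There are $\alpha=\alpha(n,p,\Lambda)\in(0,1)$ and $C_*=C_*(n,p,\Lambda,M)$ such that $\phi_\nu$ is differentiable on $\R^n$ and
\begin{equation}\label{eq:main}
|T_\nu(y)-T_\nu(y')|\leq C_*\diam(\Omega)\,|y-y'|^\alpha\qquad\text{for all }y,y'\in\R^n .
\end{equation}
Moreover, $\phi_\mu$ is uniformly convex up to the boundary: for all $a,b\in\Omega$,
\begin{equation}\label{eq:convex}
\phi_\mu(a)+\phi_\mu(b)-2\phi_\mu\Big(\frac{a+b}2\Big)\geq\frac{\diam(\Omega)}{C_*}\Big(\frac{|a-b|}{\diam(\Omega)}\Big)^{1+1/\alpha}.
\end{equation}
\end{theorem}
\begin{proof}
From the definition of $\phi_\nu$, we have $D(a,y)\leq\osc_\Omega\phi_\mu+\diam(\Omega)|y|$. By Inequality~\eqref{eq:osc} and Lemma~\ref{lem:global}, we can choose $H_0=CM\diam(\Omega)$ so that $\delta\leq H_0$ on $\Omega\times\Omega$ and $Q_*\subset S(a,H_0)$ for every $a\in\Omega$. Then $Q(a,H_0)=Q_*$, and so $E(a,H_0)\supset B_r$ with $r=cM^{-n}$. Iterating Proposition~\ref{prop:gain} gives
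\[
E(a,\theta^kH_0)\supset(2\theta)^kB_r,\qquad k=0,1,2,\dots
\]
If $\delta(a,b)\leq\theta^kH_0$, then Proposition~\ref{prop:engulf}(b) yields $|a-b|\leq2^{-k}C_0H_0/r$. In particular, $\delta(a,b)=0$ only if $a=b$. Define $\beta\in(0,\frac13)$ by $\theta^\beta=\frac12$. For $a\neq b$, taking the largest admissible $k$, we obtain
\begin{equation}\label{eq:beta}
|a-b|\leq\frac{2C_0H_0}{r}\Big(\frac{\delta(a,b)}{H_0}\Big)^\beta .
\end{equation}
This is Inequality~\eqref{eq:convex} with $\alpha=\beta/(1-\beta)$.

Now let $a\in\partial\phi_\nu(y)$ and $b\in\partial\phi_\nu(y')$. Since $D(a,y)=D(b,y')=0$, Equation~\eqref{eq:midpoint} gives
\[
\delta(a,b)\leq D(b,y)\leq D(b,y)+D(a,y')=(a-b)\cdot(y-y').
\]
Substituting into Inequality~\eqref{eq:beta} and rearranging, we get
\[
|a-b|\leq(2C_0/r)^{1+\alpha}H_0\,|y-y'|^\alpha .
\]
Taking $y=y'$ shows that each subdifferential is a single point. So $\phi_\nu$ is differentiable, and Inequality~\eqref{eq:main} holds.
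\end{proof}

\begin{remark}
Since $T_\nu$ takes values in $\Omega$, both inequalities remain true when $\alpha$ is decreased, provided $C_*\geq1$. Taking $G$ constant on a convex body and infinite outside it recovers Caffarelli's theorem for densities bounded above and below.
\end{remark}

\subsection{H\"older Continuity of the Forward Map $T_\mu$}\label{sec:forward}

When $\nu$ has unbounded support, $T_\mu$ is unbounded and cannot be H\"older continuous on all of $\Omega$. It does satisfy a scale-invariant interior estimate, whose exponent and constant do not deteriorate near $\partial\Omega$.

\begin{theorem}\label{thm:forward}
Under Hypothesis~\ref{hyp}, $\phi_\mu$ is differentiable in $\intr\Omega$. After decreasing $\alpha=\alpha(n,p,\Lambda)$ if necessary, whenever $B_r(x)\subset\Omega$ and $|x-x'|\leq r/2$,
\[
|T_\mu(x)-T_\mu(x')|\leq C\,\frac{\osc_{B_r(x)}\phi_\mu}{r}\Big(\frac{|x-x'|}{r}\Big)^\alpha .
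\]
\end{theorem}
\begin{proof}
For $|e|=r$ and $0\leq t\leq1$, let $w(t)=\delta(x-te,x+te)$. This function is nondecreasing, and $w(1)\leq2\osc_{B_r(x)}\phi_\mu$. By direct computation,
\[
\delta(x,x+te)+\delta(x,x-te)=w(t)-2w(t/2).
\]
Corollary~\ref{cor:triangle} therefore gives
\[
w(t/2)\leq\frac12\Big(1-\frac1{2C_0}\Big)w(t)\leq2^{-1-\alpha}w(t),
\]
provided $\alpha$ is small enough. By iteration, $w(t)\leq4t^{1+\alpha}w(1)$. Hence, for $y\in\partial\phi_\mu(x)$ and $|v|\leq r$,
\[
0\leq\phi_\mu(x+v)-\phi_\mu(x)-y\cdot v\leq8(|v|/r)^{1+\alpha}\osc_{B_r(x)}\phi_\mu .
\]
This proves differentiability. A convex function with values in $[0,A]$ on $\overline{B_{2s}}$ has gradient at most $A/s$ on $\overline{B_s}$. Applying this with $s=|x-x'|$ gives the estimate.
\end{proof}

\section{Uniform Convergence of Optimal Maps}\label{sec:convergence}
In Section~\ref{sec:general} we treat a general approximation of $\nu$, which need not satisfy Hypothesis~\ref{hyp} or have a density. In Section~\ref{sec:cutoff} we specialize to cutoffs and grids.

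\subsection{Convergence Rates for General Approximations}\label{sec:general}

Let $\nu'$ be a probability measure with a finite moment of order $q>n$. Let $\phi'_\mu$ and $\phi'_\nu$ be the potentials of the pair $(\mu,\nu')$, constructed as in Section~\ref{sec:background}. Write $d(x)=\dist(x,\partial\Omega)$. We measure the error of both maps at every point, and for every choice of subgradient, by
\[
\cE(\nu'):=\sup_{y\in\R^n}\ \sup_{x'\in\partial\phi'_\nu(y)}|x'-T_\nu(y)|\;+\sup_{x\in\intr\Omega}\ \sup_{y'\in\partial\phi'_\mu(x)}d(x)\,|y'-T_\mu(x)| .
\]

\begin{theorem}\label{thm:stability}
Assume Hypothesis~\ref{hyp}. Let $q>n$, and suppose that $\int|y|^q\,d(\nu+\nu')\leq M_q<\infty$. There are $\sigma=\sigma(n,p,\Lambda,q)>0$ and $C=C(n,p,\Lambda,q,\Omega,M,M_q)$ such that
\[
\max_\Omega|\phi'_\mu-\phi_\mu|+\cE(\nu')\leq C\,W_1(\nu,\nu')^\sigma .
\]
\end{theorem}
\begin{proof}
Constants in this proof have the dependence given in the statement. By Inequality~\eqref{eq:morrey} and convexity, the left side is at most $C$. So we may assume that $W=W_1(\nu,\nu')$ is positive and small.

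Part A) We begin with a duality argument that goes back to Ambrosio; see Gigli~\cite{gigli} and Berman~\cite{berman}. Let $T'=\nabla\phi'_\mu$, and let $D'$ be the duality gap of $(\mu,\nu')$. Since $D'(x,T'(x))=D(x,T_\mu(x))=0$ almost everywhere,
\begin{align*}
\int D(x,T'(x))\,d\mu&=\int(\phi_\mu-\phi'_\mu)\,d\mu+\int(\phi_\nu-\phi'_\nu)\,d\nu',\\
0\leq\int D'(x,T_\mu(x))\,d\mu&=\int(\phi'_\mu-\phi_\mu)\,d\mu+\int(\phi'_\nu-\phi_\nu)\,d\nu .
\end{align*}
The function $\phi_\nu-\phi'_\nu$ is $\diam(\Omega)$-Lipschitz, so adding the two lines gives $\int D(x,T'(x))\,d\mu\leq CW$. Put $\tilde x=T_\nu(T'(x))$. By Equation~\eqref{eq:midpoint}, $\delta(x,\tilde x)\leq D(x,T'(x))$. Inequality~\eqref{eq:convex} and Jensen's inequality now give
\begin{equation}\label{eq:L1}
\int|x-\tilde x|\,d\mu(x)\leq CW^{\alpha/(1+\alpha)} .
\end{equation}

Part B) Define $s\in(0,\frac12)$ by $s^{2+2/\alpha}=W^{\alpha/(1+\alpha)}$. By Inequality~\eqref{eq:L1} and Markov's inequality, the conditions
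\[
d(x)\geq s,\qquad|x-\tilde x|\leq s^{1+2/\alpha}
\]
hold outside a set of measure at most $Cs$. Where they hold, $\tilde x$ is an interior point and $T'(x)=T_\mu(\tilde x)$. Theorem~\ref{thm:forward} with $r=s$ then gives $|T'(x)-T_\mu(x)|\leq Cs$. On the exceptional set we use H\"older's inequality and the moment bound. With $q_1=(n+q)/2$, this yields
\[
\|T'-T_\mu\|_{L^{q_1}(\Omega)}\leq Cs+Cs^{1/q_1-1/q}.
\]
By Inequality~\eqref{eq:morrey}, $|\phi'_\mu-\phi_\mu|\leq\eta$ on $\Omega$, where $\eta=CW^{\sigma_1}$ for some $\sigma_1=\sigma_1(n,p,\Lambda,q)>0$. Taking Legendre transforms gives $|\phi'_\nu-\phi_\nu|\leq\eta$ on $\R^n$.

Part C) Let $x'\in\partial\phi'_\nu(y)$, $|e|=1$ and $0<t\leq\frac12$. By Theorem~\ref{thm:main},
\[
t\,x'\cdot e\leq\phi'_\nu(y+te)-\phi'_\nu(y)\leq2\eta+t\,T_\nu(y)\cdot e+Ct^{1+\alpha}.
\]
For $y'\in\partial\phi'_\mu(x)$, the same argument with the increment $t\,d(x)e$ and Theorem~\ref{thm:forward} gives
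\[
t\,d(x)\,(y'-T_\mu(x))\cdot e\leq2\eta+Ct^{1+\alpha}.
\]
Choosing $t=\eta^{1/(1+\alpha)}$, we obtain $\cE(\nu')\leq C\eta^{\alpha/(1+\alpha)}$.
\end{proof}

\begin{remark}
Let $\hat\nu_N$ be the empirical measure of $N$ independent samples from $\nu$, and take $q=(n+p)/2$. Almost surely, the $q$th moments of $\hat\nu_N$ are bounded and $W_1(\nu,\hat\nu_N)\to0$. So under Hypothesis~\ref{hyp}, empirical rank maps converge uniformly on $\R^n$ almost surely, for every convex body $\Omega$, including the cube.
\end{remark}

\subsection{The Cutoff Approximation and Its Discretization}\label{sec:cutoff}

In this subsection we take $q=(n+p)/2$, so that $\sigma=\sigma(n,p,\Lambda)$. Constants may depend on $\mu$, $\nu$ and $p$, but not on $R$ or the grid. We write
\[
\varepsilon(R):=\int_{|y|>R}|y|\,d\nu(y).
\]
By Lemma~\ref{lem:global}, $\varepsilon(R)\leq CR^{1-p}$. If $f_\nu$ is comparable to a log-concave function, then $\varepsilon(R)\leq Ce^{-cR}$, because integrable log-concave densities decay exponentially.

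\begin{corollary}\label{cor:cutoff}
Assume Hypothesis~\ref{hyp}, and let $\nu(B_R)\geq\frac12$. Then $T_{\nu;R}$ satisfies Inequality~\eqref{eq:main} with an exponent and a constant that do not depend on $R$, and
\[
\sup_{y\in\R^n}|T_{\nu;R}(y)-T_\nu(y)|+\sup_{x\in\intr\Omega}d(x)\,|T_{\mu;R}(x)-T_\mu(x)|\leq C\varepsilon(R)^\sigma .
\]
\end{corollary}
\begin{proof}
By Remark~\ref{rmk:class}, $\nu_R$ satisfies Hypothesis~\ref{hyp} with the same $\Lambda$ and $p$. Since $\nu_R\leq2\nu$, its density and moments are at most twice those of $\nu$. As in~\cite{turnquist}, leaving the mass in $B_R$ in place and moving the rest into $B_R$ shows that $W_1(\nu,\nu_R)\leq2\varepsilon(R)$. Now apply Theorems~\ref{thm:main} and~\ref{thm:stability}.
\end{proof}

For a grid spacing $0<\Delta y\leq1$, move the mass of $\nu_R$ to the nearest points of $\Delta y\,\mathbb Z^n$. This gives a finitely supported measure $\sum_iw_i\delta_{y_i}$ with $w_i>0$. The semi-discrete scheme (see~\cite{berman}) seeks numbers $u_i$ such that
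\begin{equation}\label{eq:scheme}
\mu(V_i)=w_i,\qquad V_i:=\{x\in\Omega:x\cdot y_i-u_i\geq x\cdot y_j-u_j\text{ for all }j\}.
\end{equation}
A solution exists by Theorem~\ref{thm:brenier}.

\begin{corollary}\label{cor:grid}
Under the assumptions of Corollary~\ref{cor:cutoff}, every solution of Equation~\eqref{eq:scheme} satisfies
\[
\max_i\,\max_{x\in V_i}|x-T_\nu(y_i)|\leq C\big(\Delta y+\varepsilon(R)\big)^\sigma .
\]
\end{corollary}
\begin{proof}
Let $\nu'=\sum_iw_i\delta_{y_i}$. Its $q$th moment is bounded uniformly, and $W_1(\nu,\nu')\leq\sqrt n\,\Delta y+2\varepsilon(R)$. Up to a constant, $\phi'_\mu(x)=\max_i\{x\cdot y_i-u_i\}$ on $\Omega$, so $V_i\subset\partial\phi'_\nu(y_i)$. Apply Theorem~\ref{thm:stability}.
\end{proof}

No relation between $R$ and $\Delta y$ is required. In the log-concave case, taking $R$ to be a large multiple of $\log(1/\Delta y)$ gives an error of order $(\Delta y)^\sigma$ at every node, including the outermost ones.

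\section{Examples and Limits of the Regularity Result}\label{sec:examples}
Section~\ref{sec:cusp} shows that the convexity assumption on $f_\nu$ cannot be replaced by smoothness and moment assumptions. Section~\ref{sec:cone} shows that the almost-Lipschitz regularity of~\cite{collinstong} does not extend to log-concave measures.

\subsection{A Smooth Density for Which Uniform Convergence Fails}\label{sec:cusp}

\begin{proposition}\label{prop:cusp}
There are a convex body $\Omega\subset\R^2$, with uniform measure $\mu$, and a probability measure $\nu$ with a bounded, positive, real-analytic density and finite moments of all orders, such that $T_\nu$ is not uniformly continuous and $\sup_{\R^2}|T_{\nu;R}-T_\nu|\geq\tanh1$ for every $R>0$.
\end{proposition}
\begin{proof}
Let $u(s)=\log(1+e^s)$, $F(t)=\log(2\cosh t)$ and $\Gamma(t)=F(t)-tF'(t)\in(0,\log2]$. Define
\[
\psi(y)=u(y_2)F(t),\qquad t=y_1/u(y_2).
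\]
The function $(y_1,u)\mapsto uF(y_1/u)$ is convex and is increasing in $u$, so $\psi$ is convex. We compute
\[
\nabla\psi=\big(\tanh t,\ u'(y_2)\Gamma(t)\big),\qquad\det D^2\psi=F''(t)\Gamma(t)\frac{u''(y_2)}{u(y_2)} .
\]
Let $F^*$ be the Legendre transform of $F$, so that $\Gamma(t)=-F^*(\tanh t)$. Then $\nabla\psi$ is a diffeomorphism of $\R^2$ onto the interior of the convex body
\[
\Omega=\{|x_1|\leq1,\ 0\leq x_2\leq-F^*(x_1)\}.
\]
Set $f_\nu=|\Omega|^{-1}\det D^2\psi$, so that $T_\nu=\nabla\psi$. This density is positive and analytic, and it is bounded because $u''\leq u'\leq u$. Under $\nu$, the variables $t$ and $y_2$ are independent, with densities proportional to $F''\Gamma$ and $u''$. Both decay exponentially, and $|y_1|\leq|t|(1+|y_2|)$, so all moments are finite.

The points $(\pm u(s),s)$ approach each other as $s\to-\infty$, while their images stay at distance $2\tanh1$. On the other hand, each $\nu_R$ satisfies Hypothesis~\ref{hyp} with some $\Lambda$ depending on $R$. So $T_{\nu;R}$ is uniformly continuous on $\R^2$, and the lower bound follows.
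\end{proof}

\subsection{A Log-Concave Density for Which the Map Is Not Almost Lipschitz}\label{sec:cone}

We construct a transport map of a circular cone onto itself that is homogeneous under an anisotropic scaling. Scalings of this kind were used for interior counterexamples by Wang~\cite{wang}, and homogeneous maps between cones are central to~\cite{collinstong,cft}.

\begin{theorem}\label{thm:cone}
For each $n\geq3$, there are a convex body $\Omega\subset\R^n$, with uniform measure $\mu$, a compactly supported log-concave probability density $f_\nu$, and $\alpha_0<1$ such that $T_\nu$ is not $\alpha_0$-H\"older continuous on the support of $\nu$.
\end{theorem}
\begin{proof}
It suffices to treat $n=3$, since we can take the product with the identity map of a cube. Let
\[
\Theta(y)=y_3^2-y_1^2-y_2^2,\qquad\cC=\{\Theta\geq0,\ y_3\geq0\},\qquad\Sigma=\cC\cap\mathbb S^2 .
\]
Let $Z$ be the symmetric trace-free matrix with $Zy=(y_3,0,y_1)$, and put $Y(y)=y\cdot Zy=2y_1y_3$. The maps $e^{tZ}$ preserve $\Theta$ and $\cC$, so the vector field $Zy$ is tangent to $\partial\cC$. We write $\langle\cdot\rangle$ for the average over $\Sigma$.

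Part A) We first choose a concave weight. For small $\eta>0$, the linear forms
\[
\ell_0=y_1+(1+\eta)y_3,\qquad\ell_\pm=y_1+(1+2\eta)y_3\pm\eta y_2
\]
are linearly independent, and each is at least $y_1+y_3+\eta y_3>0$ on $\cC\setminus\{0\}$. Hence $w=2\log(\ell_0\ell_+\ell_-)$ has negative definite Hessian there. It is even in $y_2$ and satisfies $w(ty)=w(y)+6\log t$. We claim that, for small $\eta$,
\begin{equation}\label{eq:lambda}
\lambda:=\frac{\langle wY\rangle}{5\langle Y^2\rangle}>1 .
\end{equation}
For $u\in\{1,w,Y\}$, the divergence theorem gives
\[
\int_{\cC}Yu\,e^{-|y|^2/2}\,dy=\int_{\cC}Zy\cdot\nabla u\,e^{-|y|^2/2}\,dy .
\]
The Gaussian means of $|y|^2$ and $|y|^4$ in $\R^3$ are $3$ and $15$. In polar coordinates the three identities therefore read
\[
\langle Y\rangle=0,\qquad3\langle wY\rangle=\langle Zy\cdot\nabla w\rangle,\qquad5\langle Y^2\rangle=2\langle y_1^2+y_3^2\rangle .
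\]
For each of the three forms $\ell$, the quotient $\ell(Zy)/\ell(y)$ is at most $2$ in absolute value on $\Sigma$, and it tends to $1$ almost everywhere as $\eta\to0$. Hence $\langle Zy\cdot\nabla w\rangle\to6$ and $\lambda\to\langle y_1^2+y_3^2\rangle^{-1}>1$. We fix $\eta$ so that Inequality~\eqref{eq:lambda} holds, and we put $P=I+\lambda Z$.

Part B) Next we solve the linearized equation. The set $\Sigma$ is the cap of polar angle $\vartheta\leq\pi/4$. The Neumann kernel of $\Delta_{\mathbb S^2}+6$ on $\Sigma$ is spanned by $y_1y_3$ and $y_2y_3$. To see this, separate variables. For angular frequency $0$, the regular solution $3\cos^2\vartheta-1$ violates the boundary condition. For frequency $1$, the regular solution $\sin2\vartheta$ satisfies it. For frequency $k\geq2$, the Rayleigh quotient is at least $k^2/\sin^2(\pi/4)\geq8$.

The function $w-5-5\lambda Y$ is orthogonal to this kernel, by the choice of $\lambda$ and by evenness in $y_2$. By the Fredholm alternative, there is $v_0\in C^\infty(\Sigma)$ with zero normal derivative and
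\[
(\Delta_{\mathbb S^2}+6)v_0=w-5-5\lambda Y .
\]
Define $v(y)=(y\cdot Py)\log|y|+|y|^2v_0(y/|y|)$. The Laplacian of the first term is $6\log|y|+5+5\lambda Y/|y|^2$, and its gradient is a combination of $y$ and $Zy$. Therefore
\begin{equation}\label{eq:v}
\Delta v=w\ \text{ in }\cC\setminus\{0\},\qquad\nabla v\cdot\nabla\Theta=0\ \text{ on }\partial\cC\setminus\{0\}.
\end{equation}
Also, $y\cdot\nabla v-2v=y\cdot Py$.

Part C) We now construct the potential. For small $\epsilon$, the matrices $A_\pm=I\pm\epsilon P$ are positive definite, and their flows preserve $\cC$. Each $y\in\cC\setminus\{0\}$ can be written uniquely as $e^{tA_-}\xi$ with $\xi\in\Sigma$, and $(t,\xi)$ depends smoothly on $(\epsilon,y)$. We say that $u$ has degree $k$ if $u(e^{tA_-}y)=e^{kt}u(y)$. For instance, $\Theta$ has degree $2-2\epsilon$.

Let $\tilde\psi$ be the function of degree $2$ that equals $\frac12+\epsilon v_0$ on $\Sigma$. For $\epsilon=0$ it is $\frac12|y|^2$. Differentiating $A_-y\cdot\nabla\tilde\psi=2\tilde\psi$ shows that $\partial_\epsilon\tilde\psi|_{\epsilon=0}$ solves $y\cdot\nabla u-2u=y\cdot Py$ with $u=v_0$ on $\Sigma$. It therefore equals $v$. By Equation~\eqref{eq:v}, $\Theta(\nabla\tilde\psi)=O(\epsilon^2)$ on $\partial\Sigma$. Define
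\[
\chi=-\frac{\Theta(\nabla\tilde\psi)}{4\,y\cdot\nabla\tilde\psi}\qquad\text{on }\partial\Sigma .
\]
Extend $\chi$ to $\Sigma$ so that it is $O(\epsilon^2)$ in every $C^k$ norm, and then to $\cC\setminus\{0\}$ with degree $2\epsilon$. The function $\psi=\tilde\psi+\chi\Theta$ has degree $2$, and hence
\begin{equation}\label{eq:equivariant}
\nabla\psi(e^{tA_-}y)=e^{tA_+}\nabla\psi(y).
\end{equation}
On $\partial\Sigma$ we have $\nabla\psi=\nabla\tilde\psi+\chi\nabla\Theta$. The identity
\[
\Theta(x+\chi\nabla\Theta(y))=\Theta(x)+4\chi\,x\cdot y+4\chi^2\Theta(y)
\]
then shows that $\Theta(\nabla\psi)=0$ on $\partial\Sigma$.

On $\cC\cap\{\frac12\leq|y|\leq2\}$, we have $\psi=\frac12|y|^2+\epsilon v+O(\epsilon^2)$ in $C^4$. Put $g=\det D^2\psi$. For small $\epsilon>0$, on this set,
\begin{equation}\label{eq:three}
D^2\psi>0,\qquad D^2\log g=\epsilon D^2w+O(\epsilon^2)<0,\qquad D^2|\nabla\psi|^2>0 .
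\end{equation}
Since $\psi$ has degree $2$ and $g$ has degree $6\epsilon$, the first two inequalities hold throughout $\cC\setminus\{0\}$. The functions $\psi$, $\nabla\psi$ and $g$ extend continuously by zero to the vertex. Thus $\psi$ is convex and $g$ is log-concave on $\cC$.

Consider the map that sends $\xi\in\Sigma$ to the point where the orbit $e^{tA_+}\nabla\psi(\xi)$ meets $\mathbb S^2$. It is $C^1$-close to the identity and maps $\partial\Sigma$ into itself, so it is a diffeomorphism of $\Sigma$. By Equation~\eqref{eq:equivariant}, $\nabla\psi$ is a bijection of $\cC$ onto itself.

Part D) Finally we localize. Let $\Omega=\cC\cap\overline{B_1}$ and $X=\{y\in\cC:|\nabla\psi(y)|\leq1\}$. Both $|y|$ and $|\nabla\psi(y)|$ increase along the orbits of $e^{tA_-}$. So for small $\epsilon$ we have $X\subset B_2$, and $|\nabla\psi|^2<\frac34$ on $\cC\cap\overline{B_{3/4}}$. By~\eqref{eq:three}, the function $\max\{|\nabla\psi|^2,\frac34\}$ is locally convex, hence convex, on $\cC\cap B_2$. Therefore $X$ is convex, and $f_\nu=|\Omega|^{-1}g\mathbf 1_X$ is a log-concave probability density. By Theorem~\ref{thm:brenier} and continuity, $T_\nu=\nabla\psi$ on $X$.

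The vector $\xi=(-1,0,1)/\sqrt2\in\Sigma$ satisfies $Z\xi=-\xi$. Hence $A_-\xi=(1+\zeta)\xi$, where $\zeta=\epsilon(\lambda-1)>0$. It follows that $\psi(s\xi)=s^{2/(1+\zeta)}\psi(\xi)$, with $\psi(\xi)>0$. For small $s>0$ we obtain
\[
\xi\cdot\big(T_\nu(s\xi)-T_\nu(0)\big)=\frac{2\psi(\xi)}{1+\zeta}\,s^{(1-\zeta)/(1+\zeta)} .
\]
Any $\alpha_0\in\big(\frac{1-\zeta}{1+\zeta},1\big)$ has the stated property.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
We have shown that, under Hypothesis~\ref{hyp}, the optimal map from $\nu$ onto a convex body is H\"older continuous on all of $\R^n$. The hypothesis includes every log-concave density and is preserved by cutoffs, so the estimate is uniform in the cutoff radius. It yields uniform convergence of the inverse maps, and weighted uniform convergence of the forward maps, for cutoff, empirical and semi-discrete approximations.

We do not claim that the exponents $\alpha$ and $\sigma$ are sharp. For uniform $\mu$ and log-concave $\nu$, Theorems~\ref{thm:main} and~\ref{thm:cone} place the supremum of the admissible H\"older exponents strictly between $0$ and $1$ in each dimension $n\geq3$. We do not know its value, or whether it equals $1$ in the plane. We also do not know whether Inequality~\eqref{eq:main} holds for $0<p\leq n$, where the iteration in Proposition~\ref{prop:mass} breaks down.

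\end{document}
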